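# Dimension-independent bounds for neural networks with integer weights

Claude

*Autonomous unpublished manuscript*

Let $\phi$ be a $2\pi$-periodic activation function satisfying a mild condition, and let $f$ be the Fourier transform of a measure of total variation at most one on $\mathbf R^s$. We do not assume that $f$ is periodic. We ask how many neurons with integer weights are needed to approximate $f$ in the mean square, within $\epsilon$, on a set $K$ inside the period cube. If $K$ is a convex body, symmetric in each coordinate and of Euclidean radius $\rho$, the answer lies between $c\epsilon^{-2}e^{c\rho^2}$ and $C\epsilon^{-2}e^{C\rho^2}$, with constants independent of $s$. Thus the dimension-independent order $n^{-1/2}$ holds on balls, whereas cubes require exponentially many neurons. We also characterize the lattices of weights for which dimension-independent bounds on balls are possible.

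## 1. Introduction

A network with one hidden layer of $n$ neurons and activation function $\phi$ evaluates a function of the form

$$\sum_{k=1}^n a_k\phi(w_k\cdot x+b_k),\qquad x\in\mathbf R^s. \tag{1.1}$$

The complexity problem asks how large $n$ must be for every function of a given class to be approximated to a given accuracy on a compact set $K$. Jones [1] and Barron [2] showed that, under conditions on the Fourier transform of the target, the error is $\mathcal O(n^{-1/2})$ however many variables there are.

Mhaskar and Micchelli [3] obtained dimension-independent bounds for general periodic activation functions. They first reduce approximation on a compact set to approximation of periodic functions, and they then use weights $w_k\in\mathbf Z^s$. The reduction is harmless for fixed $s$, but it might itself bring back a dependence on the dimension. This paper decides when networks with integer weights obey a dimension-independent bound for the original, nonperiodic, target. Equivalently, it decides how coarsely the weights of a network with periodic activation may be quantized.

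The closest earlier results known to us are the following. With unrestricted real weights, Siegel and Xu [4] proved the order $n^{-1/2}$ for every bounded, nonconstant, periodic $\phi$. In [5] they pass to frequencies in a shifted lattice, at the cost of a constant exponential in $s$. The dimension-free estimates of [6] use integer frequencies and classes of periodic targets. Randomized rounding of the weights, in the manner of [7], leaves a bias, so the mesh must shrink with the tolerance.

The classical tool for a fixed mesh is Beurling's theorem [8], in the form given in [9]. It implies that, on a symmetric convex body $K$, every exponential is a sum of lattice exponentials with controlled coefficients, provided that each $\omega$ has a lattice point $w$ with $\max_{x\in K}|(w-\omega)\cdot x|\le r<\pi/2$. For the unit Euclidean ball, this requires a mesh of order $s^{-1/2}$.

We show that the cost of integer weights is governed by the Euclidean radius of $K$. On the unit ball a fixed mesh suffices, for all dimensions and all tolerances. This cannot be deduced from the periodic theory, because every periodic extension of the target may have norm exponential in $\sqrt s$. Our lower bound holds for every periodic activation function, with no restriction on the coefficients.

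The results are stated in Section 2 and proved in Section 3.

## 2. Main results

Throughout, $\phi:\mathbf R\to\mathbf R$ is a $2\pi$-periodic Borel function, square integrable over a period. Let $\epsilon_N(\phi)$ be its error of best mean square approximation by trigonometric sums with $N$ terms. We call $\phi$ *admissible* if

$$\hat\phi(1)\ne0\quad\text{and}\quad\epsilon_N(\phi)=\mathcal O(N^{-\alpha})\ \text{ for some }\alpha>0. \tag{2.1}$$

The second condition holds if $\phi$ is Hölder continuous, has bounded variation, or has an absolutely convergent Fourier series.

The targets are the functions

$$f(x)=\int_{\mathbf R^s}e^{i\omega\cdot x}\,d\nu(\omega),\qquad \|f\|_W:=|\nu|(\mathbf R^s)<\infty. \tag{2.2}$$

If $f$ is $2\pi$-periodic in each variable, then $\|f\|_W=\sum_k|\hat f(k)|$, the norm used in [3].

For a lattice $\Gamma\subset\mathbf R^s$ of full rank, let $\Pi_{\phi,n}(\Gamma)$ consist of the networks (1.1) with $w_k\in\Gamma$, $b_k\in\mathbf R$, and $a_k\in\mathbf C$. For real targets one may take real parts. For a probability measure $\mu$ on a compact set $K$, put

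$$E_{\phi,n}(f;\mu,\Gamma):=\inf_{g\in\Pi_{\phi,n}(\Gamma)}\|f-g\|_{L^2(\mu)},\qquad \mathcal E_{\phi,n}(K;\Gamma):=\sup_\mu\ \sup_{\|f\|_W\le1}E_{\phi,n}(f;\mu,\Gamma). \tag{2.3}$$

As in [2], the bounds are to hold for every $\mu$. We omit $\Gamma$ when $\Gamma=\mathbf Z^s$. We write $|x|$ for the Euclidean norm, $B_R:=\{x:|x|\le R\}$, and

$$\rho(K):=\max_{x\in K}|x|.$$

The letters $c,C$ denote positive constants, which may change from line to line but never depend on $s$, $n$, $f$, or $\mu$.

A network with integer weights cannot distinguish points congruent modulo $2\pi\mathbf Z^s$. We therefore keep $K$ inside the period cube.

**Theorem 2.1** *Let $\phi$ be admissible, let $0<R<\pi$, and let $K\subseteq[-R,R]^s$ be compact. Then*

$$\mathcal E_{\phi,n}(K)\le\frac{Ce^{C\rho(K)^2}}{\sqrt n},\qquad n=1,2,\ldots, \tag{2.4}$$

*where $C$ depends only on $\phi$ and $R$. More precisely, suppose that $\sum_j\operatorname{dist}(\omega_j,\mathbf Z)\,x_j^2\le V$ for all $x\in K$ and $|\nu|$-almost all $\omega$. Then, for every $\mu$ on $K$,*

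$$E_{\phi,n}(f;\mu)\le\frac{Ce^{CV}}{\sqrt n}\|f\|_W. \tag{2.5}$$

Both factors in (2.4) are necessary, and they are necessary simultaneously.

**Theorem 2.2** *Let $s\ge2$, and let $K\subseteq[-\pi,\pi]^s$ be a convex body symmetric about each coordinate hyperplane. For every $\phi$, admissible or not,*

$$\mathcal E_{\phi,n}(K)\ge\frac14\min\left\{1,\frac{e^{\rho(K)^2/80}}{\sqrt n}\right\},\qquad n=1,2,\ldots. \tag{2.6}$$

Using weights from $h\mathbf Z^s$ on $K$ is the same as using integer weights on $hK$. The two theorems therefore give the following.

**Corollary 2.3** *Let $\phi$ be admissible and $s\ge2$. Let $K$ be a convex body symmetric about each coordinate hyperplane, with $hK\subseteq[-R,R]^s$ and $R<\pi$. For $0<\epsilon<1/4$, the least $n$ with $\mathcal E_{\phi,n}(K;h\mathbf Z^s)\le\epsilon$ satisfies*

$$\frac{e^{h^2\rho(K)^2/40}}{16\epsilon^2}\le n\le\frac{Ce^{Ch^2\rho(K)^2}}{\epsilon^2}. \tag{2.7}$$

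Thus the number of neurons is bounded independently of $s$ exactly when $h\rho(K)=\mathcal O(1)$. It is polynomial in $s$ exactly when $h\rho(K)=\mathcal O(\sqrt{\log s})$. For the unit ball of $\ell_p^s$ with $p\ge2$, the critical mesh is $s^{1/p-1/2}$, which is coarser by a factor $\sqrt s$ than Beurling's condition allows.

**Example 1: The Euclidean ball**

For every $R<\pi$, Theorem 2.1 gives $\mathcal E_{\phi,n}(B_R)\le Cn^{-1/2}$ in all dimensions. The next statement shows that this does not come from a periodic extension of bounded norm. Let

$$f_d(x):=e^{i(x_1+\cdots+x_d)/2},\qquad 1\le d\le s,$$

so that $\|f_d\|_W=1$.

**Proposition 2.4** *If $F$ is $2\pi$-periodic in each variable and $F=f_s$ on $B_R$, then $\|F\|_W\ge\cosh(R\sqrt s/2)$.*

**Example 2: The cube**

For $K=[-R,R]^s$ we have $\rho(K)^2=R^2s$. Here the obstruction already appears for one explicit function and Lebesgue measure. It also affects Barron's class, for which real weights give the order $n^{-1/2}$.

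**Proposition 2.5** *Let $0<R<\pi$, let $q:=\lceil2\pi/R\rceil$, and let $\mu$ be normalized Lebesgue measure on $[-R,R]^s$. For every $\phi$,*

$$E_{\phi,n}(f_d;\mu)^2\ge1-2qn\,e^{-d/(2q^2)}. \tag{2.8}$$

*If $\phi$ is admissible and $n\ge2$, the supremum of $E_{\phi,n}(f;\mu)$ over all $s$ and all $f$ with $\int(1+\sum_j|\omega_j|)\,d|\nu|\le1$ lies between $c/\log n$ and $C/\log n$.*

Finally, we consider arbitrary lattices. Let $\sigma(\Gamma)$ be the infimum of the numbers $\sigma$ such that every $\omega\in\mathbf R^s$ admits a random vector $w\in\Gamma$ with

$$\mathbf E\big((w-\omega)\cdot x\big)^2\le\sigma^2|x|^2,\qquad x\in\mathbf R^s. \tag{2.9}$$

For instance, $\sigma(\mathbf Z^s)=1/2$, while the covering radius of $\mathbf Z^s$, which enters Beurling's condition, is $\sqrt s/2$.

Let $\Gamma^*$ be the dual lattice, and let $\Delta(\Gamma)$ be the supremum of $(\det M)^{-1/\operatorname{rank}M}$ over the nonzero sublattices $M\subseteq\Gamma^*$.

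**Theorem 2.6** *Let $\Gamma$ be a lattice of full rank in $\mathbf R^s$, and let $R>0$.*

*(a) If $\phi$ is admissible, there are $c,C$, depending only on $\phi$, such that $R\sigma(\Gamma)\le c$ implies $\mathcal E_{\phi,n}(B_R;\Gamma)\le Cn^{-1/2}$ for all $n$.*

*(b) For every $\phi$, if $R\sigma(\Gamma)\ge2000\cdot2^n$, then $\mathcal E_{\phi,n}(B_R;\Gamma)\ge3/4$.*

*(c) With absolute constants, $c\Delta(\Gamma)\le\sigma(\Gamma)\le C\Delta(\Gamma)\log(2s)$.*

Consequently, for admissible $\phi$, a family of lattices admits a dimension-independent bound tending to zero on balls of some fixed radius if and only if $\sigma$ is bounded on the family. In that case the full order $n^{-1/2}$ holds on balls of some fixed radius.

## 3. Proofs

The upper bounds rest on expansions in short random trigonometric sums whose coefficients are large but whose values on $K$ are small. To preserve this cancellation when exponentials are replaced by neurons, we need to reproduce $e^{it}$ slightly better than independent sampling does. The random dilation used for this purpose is familiar from sparse Fourier algorithms [10].

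**Lemma 3.1** *Let $\phi$ satisfy (2.1), and let $\kappa:=\min(\alpha,1/2)$. For every $N\ge1$ there is a random sum $Y_N(t)=\sum_{j=1}^Na_j\phi(t+b_j)$ such that, for every real $t$,*

$$\mathbf EY_N(t)=e^{it},\qquad \mathbf E|Y_N(t)-e^{it}|^2\le CN^{-1-\kappa}.$$

*Proof* Let $M:=\lceil N/2\rceil$ and

$$F(u):=\Big|\frac1M\sum_{j=0}^{M-1}e^{iju}\Big|^2=\sum_{|j|<M}\lambda_je^{iju}.$$

Then $0\le F\le1=F(0)$, and $F$ has mean $1/M$. With $c_l:=\hat\phi(l)/\hat\phi(1)$, the function

$$h_u(t):=\hat\phi(1)^{-1}\sum_{|j|<M}\lambda_je^{-iju}\phi(t+ju)$$

has Fourier coefficients $c_lF((l-1)u)$. Let $S$ index the $\lceil\sqrt M\rceil$ largest $|c_l|$. In the normalized mean square norm,

$$\|h_u-e^{it}\|\le\sum_{l\in S,\ l\ne1}|c_l|F((l-1)u)+\Big(\sum_{l\notin S,\ l\ne1}|c_l|^2F((l-1)u)\Big)^{1/2}.$$

By the Schwarz inequality, the mean of the right-hand side over $u$ is at most $CM^{-3/4}+CM^{-(1+\alpha)/2}$. Fix a value of $u$ for which this bound holds. Set $Y_N(t):=e^{-i\vartheta}h_u(t+\vartheta)$, with $\vartheta$ uniform on $[0,2\pi]$. Its mean is $\hat h_u(1)e^{it}=e^{it}$, and its variance is $\|h_u-e^{it}\|^2$. ∎

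The next lemma combines Maurey's sampling argument (see [2]) with the randomized truncation of a series (see [11]).

**Lemma 3.2** *For every admissible $\phi$ there are $\delta\in(0,1/2)$ and $C$ with the following property. Suppose that $f(x)=\sum_{k\ge0}\mathbf ED_k(x)$ on $K$. Suppose that $D_k$ is a random sum of at most $2^{k+1}$ exponentials, with frequencies in $\Gamma$ and coefficients of modulus at most $B4^k$, and that*

$$\mathbf E|D_k(x)|^2\le B^2\delta^{2k},\qquad x\in K. \tag{3.1}$$

*Then $E_{\phi,n}(f;\mu,\Gamma)\le CBn^{-1/2}$ for every $\mu$ on $K$.*

*Proof* Choose an integer $L$ with $L^\kappa\ge256$, and put $\delta^2:=1/(8L)$. Replace each exponential $e^{iw\cdot x}$ in $D_k$ by an independent copy of $Y_{L^k}(w\cdot x)$. This gives a random network $G_k$ with at most $2(2L)^k$ neurons. It satisfies $\mathbf EG_k=\mathbf ED_k$ and

$$\mathbf E|G_k(x)|^2\le B^2\delta^{2k}+CB^2\,32^kL^{-k(1+\kappa)}.$$

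Independently, choose the index $k$ with probability $p_k:=(1-\frac1{4L})(4L)^{-k}$, and put $X:=G_k/p_k$. The expected number of neurons in $X$ is at most $4$. For $x\in K$,

$$\mathbf E|X(x)|^2\le CB^2\sum_k\big\{(4L\delta^2)^k+(128L^{-\kappa})^k\big\}\le CB^2,\qquad \mathbf EX(x)=f(x).$$

For $n\ge12$, let $g$ be the average of $\lfloor n/12\rfloor$ independent copies of $X$. Its expected number of neurons is at most $n/3$, and $\mathbf E\|f-g\|_{L^2(\mu)}^2\le CB^2/n$. By Markov's inequality, there is an outcome for which neither quantity exceeds three times its bound.

For $n<12$, take $g=0$ and note that $|f|\le2B$ on $K$. ∎

*Proof of Theorem 2.1* It suffices to prove (2.5) with $\|f\|_W=1$, since $V=\rho(K)^2/2$ is always allowed. We round the frequency at random and then remove the bias exactly. The correction is a quotient of infinitely divisible characteristic functions; such quotients are studied in [12].

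We begin with one variable. For $|\theta|\le1/2$, let $\chi_\theta$ be the characteristic function of the variable that equals $\operatorname{sgn}\theta$ with probability $|\theta|$ and equals $0$ otherwise. For $|t|<\pi$,

$$\operatorname{Re}\chi_\theta(t)\ge(1+\cos t)/2>0.$$

Fix a smooth, real, even function $\beta$, supported in $(-\pi,\pi)$ and equal to $1$ on $[-R,R]$. Extend

$$u_\theta(t):=\beta(t)\{i\theta t-\log\chi_\theta(t)\}$$

periodically. This function is jointly smooth in $(\theta,t)$ up to each side of $\theta=0$, and it vanishes when $\theta=0$. Hence its $C^4$ norm in $t$ is at most $C|\theta|$. Also $u_\theta(-t)=\overline{u_\theta(t)}$ and $u_\theta(0)=u_\theta'(0)=0$. Consequently,

$$u_\theta(t)=\sum_{l\ne0}c_l(e^{ilt}-1),\qquad c_l\in\mathbf R,\quad \sum lc_l=0,\quad \sum l^2|c_l|\le C|\theta|.$$

The positive and negative parts of $(c_l)$ have the same first moment. Adding the same mass to both, at $l=1$ or at $l=-1$, we obtain $c_l=c_l^+-c_l^-$ with

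$$c_l^\pm\ge0,\qquad \sum lc_l^\pm=0,\qquad \sum l^2c_l^\pm\le C|\theta|.$$

Put $u_\theta^\pm(t):=\sum c_l^\pm(e^{ilt}-1)$. For every $\lambda>0$, the function $\exp(\lambda u_\theta^\pm)$ is the characteristic function of an integer-valued compound Poisson variable, with mean zero and variance at most $C\lambda|\theta|$. By construction,

$$e^{i\theta t}=\chi_\theta(t)\,e^{u_\theta^+(t)}\,e^{-u_\theta^-(t)},\qquad |t|\le R. \tag{3.2}$$

Now write $\omega_j=l_j+\theta_j$, with $l_j\in\mathbf Z$ and $|\theta_j|\le1/2$, and let $m\ge1$ be an integer. Let $w,\eta\in\mathbf Z^s$ be random vectors with independent coordinates, whose characteristic functions are

$$e^{il_jt}\chi_{\theta_j}(t)\exp u_{\theta_j}^+(t)\qquad\text{and}\qquad \exp\big(u_{\theta_j}^-(t)/m\big),$$

respectively. For $x\in K$, (3.2) gives

$$e^{i\omega\cdot x}=\mathbf Ee^{iw\cdot x}\,\big(\mathbf Ee^{i\eta\cdot x}\big)^{-m}. \tag{3.3}$$

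Since the coordinates of $\eta$ are independent and centered,

$$\mathbf E|1-e^{i\eta\cdot x}|^2\le\mathbf E(\eta\cdot x)^2\le\frac Cm\sum_j|\theta_j|x_j^2\le\frac{CV}m.$$

Choose the least $m$ for which the last quantity is at most $\delta^2/4$. Then $m\le C(1+V)$.

Let $\eta_1,\eta_2,\ldots$ be copies of $\eta$, independent of each other and of $w$. The binomial series turns (3.3) into $e^{i\omega\cdot x}=\sum_k\mathbf ED_k(x)$, where

$$D_k(x):=\binom{m+k-1}{k}e^{iw\cdot x}\prod_{j=1}^k(1-e^{i\eta_j\cdot x}). \tag{3.4}$$

This is a sum of $2^k$ exponentials with integer frequencies and coefficients of modulus at most $2^{m+k}$. By independence, $\mathbf E|D_k(x)|^2\le4^m\delta^{2k}$.

Finally, draw $\omega$ from $|\nu|$ and multiply $D_k$ by $(d\nu/d|\nu|)(\omega)$. All the laws above depend measurably on $\omega$, and the estimates are uniform in $\omega$. Lemma 3.2 applies with $B=2^m$ and gives (2.5). ∎

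Because the coefficients of a network are unrestricted, a lower bound does not follow merely from each neuron being nearly orthogonal to the target. Instead, we make a random substitution under which each term vanishes with high probability. The idea is akin to the exclusion measurements of [13].

**Lemma 3.3** *Let $q_1,\ldots,q_d$ be positive integers, and let $y$ be uniform on $\prod_j\{-\pi/q_j,\pi/q_j\}$. If $g(y)=\sum_{k=1}^na_ke^{iw_k\cdot y}$ with $w_k\in\mathbf Z^d$, then*

$$\mathbf E|f_d(y)-g(y)|^2\ge1-nP,\qquad P:=\prod_{j=1}^d(1-q_j^{-2}).$$

*Proof* Put $\beta_{kj}:=(w_{kj}-\frac12)\pi/q_j$ and

$$\Phi(t):=1-\sum_ka_k\prod_j(\cos\beta_{kj}+t_j\sin\beta_{kj})=\sum_{S\subseteq\{1,\ldots,d\}}\Phi_S\prod_{j\in S}t_j.$$

Then $1-g(y)/f_d(y)=\Phi(i\operatorname{sgn}y_1,\ldots,i\operatorname{sgn}y_d)$. By orthogonality, the squared error equals $\sum_S|\Phi_S|^2$.

The $q$ numbers $\cot((l-\frac12)\pi/q)$, $1\le l\le q$, form a symmetric set. Their squares add up to $q^2-q$, by the identity

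$$\sum_{l=0}^{q-1}\csc^2(u+l\pi/q)=q^2\csc^2(qu)$$

at $u=\pi/(2q)$. For $q=q_j$, let $\tau_j$ take each of these values with probability $q_j^{-2}$, and place the remaining mass at $0$. Take the $\tau_j$ independent. They have mean zero and variance at most one, so

$$\sum_S|\Phi_S|^2\ge\mathbf E|\Phi(\tau)|^2.$$

Whatever the integer $w_{kj}$, the factor $\cos\beta_{kj}+\tau_j\sin\beta_{kj}$ vanishes with probability at least $q_j^{-2}$. Each of the $n$ products is therefore nonzero with probability at most $P$. Hence $\Phi(\tau)=1$ with probability at least $1-nP$. ∎

*Proof of Theorem 2.2* We use two of the variables to separate many copies of the problem in Lemma 3.3 and to isolate one harmonic of each neuron.

Write $\rho=\rho(K)$. Since $4\pi^2<40$, there is $x^*\in K$, with no zero coordinate, such that $|x^*|^2/(4\pi^2)\ge\rho^2/40$. For $j\ge3$, put $q_j:=\lceil\pi/|x_j^*|\rceil\le2\pi/|x_j^*|$. Then

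$$P:=\prod_{j\ge3}(1-q_j^{-2})\le\exp\Big(-\frac{|x^*|^2-2\pi^2}{4\pi^2}\Big)\le2e^{-\rho^2/40}. \tag{3.5}$$

Write $x=(z,y)$. Let $z$ be uniform on the rectangle $I:=\{|z_1|\le|x_1^*|,\ |z_2|\le|x_2^*|\}$. Independently, let $y$ be uniform on $\prod_{j\ge3}\{\pm\pi/q_j\}$. The resulting measure $\mu$ is supported in $K$.

Let $J:=\lceil4ne^{-\rho^2/40}\rceil$. Fix unit vectors $\theta_1,\ldots,\theta_J\in\mathbf R^2$ with distinct irrational slopes, and put

$$e_m(z):=e^{iQ\theta_m\cdot z},\qquad f(z,y):=\frac1J\,e^{i\sum_jy_j/2}\sum_{m=1}^Je_m(z).$$

Then $\|f\|_W=1$. We let $Q\to\infty$ with $n$ and $J$ fixed. All limits below are uniform over $g\in\Pi_{\phi,n}(\mathbf Z^s)$.

Call a neuron $\phi(u\cdot z+w\cdot y+b)$ *aligned with $m$* if $u\ne0$ and the sine of the angle between $u$ and $\theta_m$ is less than $Q^{-1/2}$. For large $Q$, a neuron is aligned with at most one $m$. Since the slopes are irrational, the least possible $|u|$ for an aligned neuron tends to infinity.

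Fix $m$. To each neuron of $g$ we attach a convolution operator $T$ in the variable $z$, with $Te_m=e_m$.

If the neuron is not aligned with $m$, choose $v\perp u$ with $Q\theta_m\cdot v=\pi$ and $|v|\le\pi Q^{-1/2}$. Set

$$TF(z):=\tfrac12\{F(z)-F(z+v)\}.$$

This operator annihilates the neuron.

If the neuron is aligned with $m$, put $v:=2\pi u/|u|^2$, and let $l$ be an integer nearest to $Q\theta_m\cdot v/(2\pi)$. Set

$$TF(z):=\frac1\gamma\int_{-1/2}^{1/2}F(z+tv)e^{-2\pi ilt}\,dt,\qquad \gamma:=\int_{-1/2}^{1/2}e^{it(Q\theta_m\cdot v-2\pi l)}\,dt\ge\frac2\pi.$$

This operator maps the neuron to $\gamma^{-1}\hat\phi(l)e^{il(u\cdot z+w\cdot y+b)}$.

These $n$ operators commute. Their product is $T_mF(z)=\int F(z+v)\,d\lambda(v)$, where $\lambda$ has total variation at most $2^n$, satisfies $\int e_m\,d\lambda=1$, and is supported in $|v|\le r$ with $r=o(1)$. Let $I'$ consist of the points of $I$ at distance more than $r$ from its boundary. With the normalized inner product of $L^2(I)$,

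$$\frac1{|I|}\int_{I'}(T_mF)\,\overline{e_m}\,dz=\langle F,h_m\rangle,\qquad \overline{h_m(z)}:=\overline{e_m(z)}\int\mathbf 1_{I'}(z-v)e_m(v)\,d\lambda(v).$$

The function $h_m$ is bounded by $2^n$, and it equals $e_m$ at distance more than $2r$ from the boundary. Thus $\|h_m-e_m\|=o(1)$. By the Riemann–Lebesgue lemma, the Gram matrix of $h_1,\ldots,h_J$ tends to the identity, and

$$\langle f(\cdot,y),h_m\rangle=(J^{-1}+o(1))\,e^{i\sum_jy_j/2},$$

where the first factor does not depend on $y$.

On the other hand, $\langle g(\cdot,y),h_m\rangle$ is a sum of at most $n_m$ exponentials in $y$ with integer frequencies, where $n_m$ counts the neurons aligned with $m$. Since $\sum n_m\le n$, Lemma 3.3 and (3.5) give

$$\|f-g\|_{L^2(\mu)}^2\ge(1-o(1))\,J^{-2}\sum_m(1-n_mP)_+\ge\frac{1-o(1)}{2J}.$$

As $J\le5\max(1,ne^{-\rho^2/40})$, this proves (2.6). ∎

*Proof of Proposition 2.4* We may assume $\|F\|_W<\infty$. For $0<r<R$, consider the classical extremal function

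$$H(\xi):=\cos\big(r\sqrt{\xi\cdot\xi-s/4}\big).$$

It is entire and is bounded by a constant multiple of $e^{r|\operatorname{Im}\xi|}$. Let $\psi$ be the characteristic function of a smooth probability density supported in $B_{R-r}$. By the Paley–Wiener theorem, $H(\xi)\psi(\xi)=\int h(x)e^{i\xi\cdot x}dx$ for a smooth $h$ supported in $B_R$.

Let $\omega:=(\frac12,\ldots,\frac12)$. Since $F(x)e^{-i\omega\cdot x}=1$ on $B_R$,

$$\cosh(r\sqrt s/2)=\int h(x)F(x)e^{-i\omega\cdot x}dx=\sum_{k\in\mathbf Z^s}\hat F(k)H(k-\omega)\psi(k-\omega).$$

Here $|k-\omega|^2\ge s/4$, so $|H(k-\omega)|\le1$. The sum therefore has modulus at most $\|F\|_W$. Let $r\to R$. ∎

*Proof of Proposition 2.5* Each coordinate lies in $[-2\pi/q,2\pi/q]$ with probability at least $1/2$. Given this event, it has the form $x_j^0\pm\pi/q$, with $x_j^0$ uniform on $[-\pi/q,\pi/q]$ and an independent fair sign. Let $S\subseteq\{1,\ldots,d\}$ be the set of indices for which the event occurs. Condition on everything except the signs indexed by $S$.

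Each neuron then becomes a function of $w\cdot y$ modulo $2\pi$, where $y\in\{\pm\pi/q\}^S$ and $w$ is an integer vector. By the Fourier expansion on a cyclic group of order $2q$, it is a sum of $2q$ exponentials with integer frequencies. Lemma 3.3 bounds the conditional squared error below by $1-2qn(1-q^{-2})^{|S|}$. Averaging over $S$ gives (2.8).

For the lower bound on Barron's class, take $f_d/(1+d/2)$ with $d=\lceil2q^2\log(4qn)\rceil$. For the upper bound, discard the part of $\nu$ on which $\sum|\omega_j|>T$, and apply (2.5) to the rest with $V=R^2T$. The error is at most

$$T^{-1}+Ce^{CR^2T}n^{-1/2}.$$

Take $T$ to be a small multiple of $\log n$. ∎

*Proof of Theorem 2.6* Write $\sigma=\sigma(\Gamma)$.

(a) We split the frequency into random summands, as in the self-correction of homomorphisms [14]. Put $\eta:=2R\sigma$. Using (2.9) on a sufficiently fine finite net in the torus $G:=\mathbf R^s/\Gamma$, we obtain random vectors $\xi(\omega)$, with laws depending measurably on $\omega\in G$, such that

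$$\omega+\xi(\omega)\in\Gamma,\qquad \mathbf E|1-e^{i\xi(\omega)\cdot x}|^2\le\eta^2\quad(x\in B_R).$$

We assume $12\eta\le\delta$, with $\delta$ as in Lemma 3.2.

Fix $x\in B_R$, and put $a(\omega):=\mathbf Ee^{i\xi(\omega)\cdot x}$ and $b:=a-a*a$. Convolution refers to normalized Haar measure on $G$. Then $|a-1|\le\eta$ and $|b|\le3\eta$. We claim that, everywhere on $G$,

$$1=a+\sum_{k\ge1}\binom{2k}k\Big(a*b^{*k}-\frac12b^{*k}\Big). \tag{3.6}$$

The series converges uniformly. If $t$ is a Fourier coefficient of $a$, the corresponding coefficient of the right-hand side is

$$\tfrac12+(t-\tfrac12)\{1-4(t-t^2)\}^{-1/2}.$$

This equals $1$ if $|t-1|\le\eta$, which is the case for the constant character. It equals $0$ if $|t|\le\eta$, which is the case for all the others. Thus (3.6) holds almost everywhere. The term $k=1$ contains $-b$, and $a-b=a*a$. The right-hand side is therefore a uniformly convergent sum of convolutions of bounded functions. It is continuous, and the claim follows.

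Now $b(\omega)$ is the mean of

$$Z(\omega):=e^{i\xi(\omega)\cdot x}-e^{i(\xi(\omega')+\xi(\omega-\omega'))\cdot x},$$

where $\omega'$ is uniform on $G$ and the three roundings are conditionally independent. For every $\omega$, we have $\mathbf E|Z(\omega)|^2\le(3\eta)^2$.

Choose $\omega_1,\ldots,\omega_k\in G$ uniformly subject to having sum $\omega$, and take conditionally independent factors $Z(\omega_j)$. Then $e^{i\omega\cdot x}\prod_jZ(\omega_j)$ has mean $e^{i\omega\cdot x}b^{*k}(\omega)$ and mean square at most $(3\eta)^{2k}$. It is a sum of $2^k$ exponentials with coefficients $\pm1$. Their frequencies lie in $\Gamma$ and have a law that does not depend on $x$. The term $a*b^{*k}$ is treated in the same way, with one further factor of modulus one.

Thus (3.6), multiplied by $e^{i\omega\cdot x}$, is an expansion as in Lemma 3.2 with $B=2$. Drawing $\omega$ from $|\nu|$, as before, proves (a).

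(b) Choose $\omega$ for which (2.9) cannot be achieved with $\sigma/\sqrt2$. Apply the minimax theorem to the finitely supported laws on $\Gamma$ and the compact convex set of positive semidefinite matrices of trace one. It gives such a matrix $A$ with

$$|A^{1/2}(w-\omega)|^2\ge\sigma^2/2,\qquad w\in\Gamma.$$

Put $L:=(R/10)A^{1/2}$ and $T:=R\sigma/15$. Let $z$ be a standard Gaussian vector, and let $\mu$ be the law of $Lz$ conditioned on $|Lz|\le R$.

Let $g\in\Pi_{\phi,n}(\Gamma)$. For each of its weights, write

$$L\omega=(l+t)Lw_k+\xi,\qquad l\in\mathbf Z,\quad |t|\le\tfrac12,\quad \xi\perp Lw_k.$$

Then $|tLw_k+\xi|\ge T$. If $|\xi|\ge T/2$, put $v_k:=\pi\xi/|\xi|^2$. Otherwise $|tLw_k|\ge T/2$, and we put

$$v_k:=2\pi\Big\lfloor\frac1{2|t|}\Big\rfloor\frac{Lw_k}{|Lw_k|^2}.$$

In both cases $v_k$ is a period of the $k$th neuron as a function of $z$, and

$$|v_k|\le2\pi/T,\qquad |e^{iL\omega\cdot v_k}-1|\ge\sqrt2.$$

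Set $U(z):=1-g(Lz)e^{-iL\omega\cdot z}$. The product of the difference operators with steps $v_1,\ldots,v_n$ annihilates $g(Lz)$. Applying it to $e^{iL\omega\cdot z}U(z)$ and normalizing, we obtain

$$1=\sum_Sc_SU(z+v_S),\qquad \sum_Sc_S=1,\qquad \sum_S|c_S|\le2^{n/2}, \tag{3.7}$$

where $v_S:=\sum_{k\in S}v_k$ and $|v_S|\le2\pi n/T\le1$.

Let $\chi(z)$ equal $1$ for $|Lz|\le R/2$, equal $0$ for $|Lz|\ge3R/4$, and be linear in $|Lz|$ between. Its Lipschitz constant is at most one, and $\mathbf E\chi\ge0.96$ by Markov's inequality. For $|v|\le1$,

$$\mathbf E[U(z+v)\chi(z)]=\mathbf E[U(z)\chi_v(z)],\qquad \chi_v(z):=\chi(z-v)e^{v\cdot z-|v|^2/2}.$$

The function $\chi_v$ vanishes for $|Lz|>R$, and

$$(\mathbf E|\chi_v-\chi|^2)^{1/2}\le(e^{|v|^2}-1)^{1/2}+|v|\le3|v|.$$

Multiplying (3.7) by $\chi$ and integrating gives

$$0.96\le\|e^{i\omega\cdot x}-g\|_{L^2(\mu)}\big(1+6\pi n2^{n/2}/T\big).$$

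The hypothesis implies $T\ge100n2^{n/2}$, and (b) follows.

(c) Let $M\subseteq\Gamma^*$ have rank $k$. The orthogonal projection of $\Gamma$ on the span of $M$ lies in a lattice of determinant $1/\det M$. By comparison of volumes, some $\omega$ in that span has distance at least $c\sqrt k(\det M)^{-1/k}$ from the projection. Summing (2.9) over an orthonormal basis of the span gives $\sigma\ge c(\det M)^{-1/k}$.

For the other inequality we use the reverse Minkowski theorem of Regev and Stephens-Davidowitz [15]. It states that if every sublattice of a lattice $\Lambda\subset\mathbf R^s$ has determinant at least one, then

$$\sum_{y\in\Lambda}e^{-\pi t^2|y|^2}\le\frac32,\qquad t:=10(\log s+2).$$

Apply this to $\Lambda=\Delta(\Gamma)\Gamma^*$, and put $r:=t\Delta(\Gamma)$. By Poisson summation, any two values of $u\mapsto\sum_{w\in\Gamma}e^{-\pi|w-u|^2/r^2}$ differ by a factor of at most $3$.

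As in [16], choose $w\in\Gamma$ with probability proportional to $e^{-\pi|w-\omega|^2/r^2}$. Completing the square gives

$$\mathbf Ee^{(w-\omega)\cdot x}\le3e^{r^2|x|^2/(4\pi)}.$$

Taking $|x|=1/r$ and using $u^2\le e^u+e^{-u}$, we obtain $\sigma\le3r$. ∎

## 4. Conclusions

For convex bodies symmetric in each coordinate and lying inside the period cube, restricting the weights to integers multiplies the number of neurons by a factor exponential in the square of the Euclidean radius. The dimension has no further effect. The passage to integer weights is therefore compatible with dimension-independent bounds on balls and incompatible with them on cubes. For a general lattice, the deciding quantity is the mean square error of the best random rounding.

We have not determined the best constant in the exponent of (2.7). For general lattices we have identified the critical radius up to constant factors, but not the rate at which the number of neurons grows beyond it.
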